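# Agnostic Learning of Quantum States in Bures Distance: The Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hypothesis selection, a learner must fit an unknown source almost as well as the best of $N$ given models. For quantum states, constant-factor guarantees are known in trace distance, but they give no constant factor in Bures distance, the quantum counterpart of Hellinger distance. We determine the best factors that can be attained in squared Bures distance with a number of copies independent of the dimension. The factor is $2$ if the learner may output any state, $3$ if it outputs a lottery over the hypotheses, and $2+\sqrt2$ if it must name one hypothesis. All three lower bounds hold for commuting states, so noncommutativity does not raise any of them. With $n$ copies, we come within $\eta$ of each factor with an additive error of order $\log^3N/(\eta n)$, up to powers of $\log n$. The main tool is a dimension-free estimation theorem, which also yields the optimal factor $2$ in trace distance.

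## 1 Introduction

Choosing among finitely many models is a basic step in statistical learning, and many estimation problems reduce to it by discretization. Since the source rarely coincides with a model, one asks for an error bounded by a constant times that of the best model, plus a term that vanishes with the sample size. For distributions under total variation, the best constant is $3$ for learners that return one of the models and $2$ for unrestricted learners (Yatracos, 1985; Bousquet et al., 2019).

Much less is known when the source is a quantum state. Bădescu & O'Donnell (2021) obtained the factor $3.01$ in trace distance, with a number of copies that is polylogarithmic in $N$ and independent of the dimension. However, quantum states are commonly compared through their fidelity, or equivalently their Bures distance. Converting a trace distance guarantee to this scale loses a square root, and so leaves no constant factor at all. For two distributions under squared Hellinger distance, Modak et al. (2025) placed the best factor between $2+\sqrt2$ and $3+2\sqrt2$, and raised the corresponding question for quantum states.

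We answer this question for any number of hypotheses. The optimal factor in squared Bures distance is $2+\sqrt2$. It drops to $3$ if the learner may hedge between hypotheses, and to $2$ if it may return any state.

Two obstacles arise that are absent for distributions. First, fidelity is not a sum over sample points, so scalar inequalities must be replaced by operator inequalities with the same constants. Second, a classical sample can be fed to every test at once, whereas quantum tests are generally incompatible. The tests we need also depend on the learner's current estimate. We deal with this using a measurement that behaves like a draw from the posterior: its outcome has the same law as the unknown state, and it estimates every function of the state with at most twice the optimal mean squared error. Repeating it at all dyadic block sizes controls many adaptive tests simultaneously.

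Our results concern the number of copies. The measurements act jointly on many copies, and we do not claim that they are computationally efficient.

## 2 Background

### 2.1 Quantum States and Fidelity

A *state* is a positive semidefinite (PSD) $d\times d$ matrix of unit trace. An *effect* is a matrix $P$ with $0\preceq P\preceq 1$. A *measurement* on $n$ copies is a finite family of effects $M_o$ on $(\mathbb C^d)^{\otimes n}$ that sum to the identity. It returns $o$ with probability $\operatorname{tr}(M_o\rho^{\otimes n})$. Measuring groups of copies adaptively, and using private randomness, are special cases. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms.

For PSD matrices, the fidelity and the squared Bures distance are
$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad b^2(\rho,\sigma)=\tfrac12(\operatorname{tr}\rho+\operatorname{tr}\sigma)-F(\rho,\sigma).$$
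For diagonal states, $b$ is the Hellinger distance. We use the following standard facts.

**F1** (Uhlmann, 1976; Bhatia et al., 2019). The function $b$ is a metric on PSD matrices, $b^2$ is jointly convex, and $F(AA^\dagger,BB^\dagger)=\|A^\dagger B\|_1$. In particular, $b^2(AA^\dagger,BB^\dagger)\le\frac12\|A-B\|_2^2$. If $A$ has at least $d$ columns, every PSD matrix can be written as $BB^\dagger$ with equality in this bound.

**F2** (Fuchs & Caves, 1995). If $p,q$ are the diagonals of states $\rho,\sigma$ in an orthonormal basis, then $F(\rho,\sigma)\le\sum_z\sqrt{p_zq_z}$. Equality holds in some basis.

**F3** (Fuchs & van de Graaf, 1999). The trace distance $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ between states satisfies $b^2\le D\le\sqrt2\,b$.

### 2.2 Hypothesis Selection

A learner knows states $\sigma_1,\dots,\sigma_N$ and measures $n$ copies of an arbitrary unknown state $\rho$. Its benchmark is
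$$\mathrm{opt}=\min_i b^2(\rho,\sigma_i).$$
We consider three types of learner.

| Type | Output | Loss |
|---|---|---|
| Improper | a state $\hat\sigma$ | $b^2(\rho,\hat\sigma)$ |
| Lottery | a probability vector $\pi$ on $[N]$ | $\sum_j\pi_j\,b^2(\rho,\sigma_j)$ |
| Proper | an index $j$ | $b^2(\rho,\sigma_j)$ |

If $n$ may grow with $d$, tomography attains the factor $1$. The problem is to determine what is possible when it may not.

## 3 The Optimal Approximation Factors

**Definition 1.** A factor $c$ is *achievable* for a type of learner if, for every $N$ and $g>0$, there is an $n$ with the following property. For every $d$ and every list of $N$ hypotheses, some learner of that type uses $n$ copies and, for every $\rho$, has loss at most $c\cdot\mathrm{opt}+g$ with probability at least $1-g$.

We start with a commuting example, which turns out to be the worst case for all three types.

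### 3.1 Diagonal States

Arrange the basis vectors in $N$ long rows, and let $\sigma_i$ be uniform on all rows except the $i$th. The unknown state gives mass $1/N$ to each row. It is uniform within each row, except for one row $I$, whose mass sits on a sparse random set. If this set is large compared with $n^2$, the data look uniform and reveal almost nothing about $I$.

Here $\mathrm{opt}\le1-\sqrt{1-1/N}$, which is about $1/(2N)$ for large $N$. On average, an arbitrary output state loses at least about $1/N$, and a lottery about $3/(2N)$. For $N=2$, a proper learner errs about half of the time, and its loss is then nearly $1=(2+\sqrt2)(1-1/\sqrt2)$. Thus no factor below $2$, $3$ and $2+\sqrt2$, respectively, is achievable. The calculation appears in the Supplementary Material. The case $N=2$ is due to Modak et al. (2025).

### 3.2 General States

Our main result is that this example cannot be made harder by using states that do not commute. Below, $C$ denotes an absolute constant.

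**Theorem 1.** *Let $N,n\ge2$, $\delta\in(0,\frac12]$ and $\eta\in(0,1]$. For any $N$ hypotheses in any dimension, there is a learner of each type that uses $n$ copies and, for every $\rho$, satisfies*
$$\mathrm{loss}\le(c+\eta)\,\mathrm{opt}+\frac{C\log^3(N/\delta)\,\log^8n}{\eta\,n}\tag{1}$$
*with probability at least $1-\delta$, where*

1. *$c=2$ for improper learners;*
2. *$c=3$ for lotteries;*
3. *$c=2+\sqrt2$ for proper learners.*

*In each case, $c$ is the smallest achievable factor.*

Note that $c$ itself is achievable, since $\mathrm{opt}\le1$ and $\eta$ is arbitrary. An additive term of order $1/n$ is needed even for two coins, so the dependence on $n$ is optimal up to logarithms. We do not claim that the powers of the logarithms are optimal.

The statistical part of Theorem 1 follows from a more general statement. A learner with few copies cannot find a state $\omega$ close to $\rho$. It can, however, avoid every discrepancy from a prescribed list, provided that the discrepancy survives averaging over $\rho$.

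**Definition 2.** A *witness* is a function $u(\rho,\omega)\in[-\infty,\infty)$ of two states such that
$$\mathbb E\,u(\rho,\omega)\le b^2(\mathbb E\rho,\omega)\tag{2}$$
for every state $\omega$ and every finitely supported random state $\rho$.

**Theorem 2.** *Let $u_1,\dots,u_M$ be witnesses in any dimension, and let $n\ge2$ and $\delta\in(0,\frac12]$. There is a measurement on $n$ copies that outputs a list of states $\omega_1,\dots,\omega_T$ such that, for every $\rho$, with probability at least $1-\delta$,*
$$\max_{m\le M}\ \frac1T\sum_{t=1}^Tu_m(\rho,\omega_t)\le\varepsilon_M^2,\qquad\text{where }\ \varepsilon_M^2=\frac{C\log^3(M/\delta)\,\log^8n}{n}.\tag{3}$$

Both proofs are in the Supplementary Material. To obtain Theorem 1, we first establish its three constants for random states whose mean is known exactly. The resulting inequalities are stable under a change of the mean, which turns them into witnesses.

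## 4 Further Consequences

### 4.1 Infidelity and Trace Distance

The infidelity $1-F^2$ equals $\phi(b^2)$, where $\phi(x)=1-(1-x)_+^2$. This function is concave, nondecreasing and $2$-Lipschitz on $[0,\infty)$, and vanishes at $0$. Hence $\phi(cx+y)\le c\,\phi(x)+2y$ for $c\ge1$. It follows that (1) also holds with the loss and $\mathrm{opt}$ measured in infidelity, after doubling $C$. For lotteries, this uses Jensen's inequality.

Theorem 2 also gives the optimal improper factor in trace distance.

**Corollary 1.** *There is a learner that uses $n$ copies and, for every $\rho$, outputs with probability at least $1-\delta$ a state $\bar\omega$ with*
$$D(\rho,\bar\omega)\le2\min_iD(\rho,\sigma_i)+\sqrt2\,\varepsilon_N .$$

*Proof.* Let $\lambda=\sqrt2\,\varepsilon_N$ and $u_i(\rho,\omega)=\lambda\,(D(\omega,\sigma_i)-D(\rho,\sigma_i))-\lambda^2/2$. By convexity, the triangle inequality and F3,
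$$\mathbb Eu_i(\rho,\omega)\le\sqrt2\,\lambda\, b(\mathbb E\rho,\omega)-\lambda^2/2\le b^2(\mathbb E\rho,\omega).$$
So each $u_i$ is a witness. By (3) and convexity, $\bar\omega=\frac1T\sum_t\omega_t$ satisfies $D(\bar\omega,\sigma_i)\le D(\rho,\sigma_i)+\sqrt2\,\varepsilon_N$ for all $i$. The triangle inequality concludes the proof, as in Bousquet et al. (2019). ∎

The factor $2$ cannot be improved even for distributions (Chan et al., 2014; Bousquet et al., 2019).

### 4.2 Convex Properties of a State

Shadow tomography (Aaronson, 2018) locates a state relative to $M$ half-spaces. The next corollary does so for arbitrary convex sets, with the error measured in Bures distance.

**Corollary 2.** *For any nonempty convex sets of states $\mathcal K_1,\dots,\mathcal K_M$, there is a learner that uses $n$ copies and, with probability at least $1-\delta$, outputs a state within Bures distance $\varepsilon_M$ of every $\mathcal K_m$ that contains $\rho$.*

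*Proof.* Let $u_m(\rho,\omega)=\inf_{\nu\in\mathcal K_m}b^2(\nu,\omega)$ if $\rho\in\mathcal K_m$, and $-\infty$ otherwise. This is a witness because $\mathcal K_m$ is convex. The infimum is convex in $\omega$ by F1, so the average of the list in Theorem 2 has the required property. ∎

### 4.3 Related Work

Selection in total variation goes back to Yatracos (1985). Bousquet et al. (2019) determined its optimal factors and asked about other distances, including Hellinger distance. These factors are now attained with the optimal number of samples (Aamand et al., 2026). Robust Hellinger estimation was developed by Le Cam (1973), Birgé (1983), Baraud (2011), Baraud et al. (2017) and Suresh (2021). The upper bound $3+2\sqrt2$ mentioned above comes from Baraud's test. Our lower bounds use the birthday argument of Chan et al. (2014), Bousquet et al. (2019) and Modak et al. (2025).

For quantum states, Chung & Lin (2021) treat the case in which a hypothesis is exactly correct. Bădescu & O'Donnell (2021) obtain trace distance error $3.01\min_iD(\rho,\sigma_i)+\varepsilon$ from $\tilde O(\log^3N/\varepsilon^2)$ copies with a proper learner. Corollary 1 lowers the factor to $2$ with an improper learner and the same copy complexity, up to powers of $\log(1/\varepsilon)$ and $\log\log N$. Any shadow tomography algorithm yields the factor $3$ in trace distance through fixed pairwise tests. Our tests instead depend on the estimate, and their errors must scale with their variances. We are not aware of an earlier dimension-free constant factor in Bures distance for general mixed hypotheses with polylogarithmically many copies.

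Several ingredients have earlier sources. Blau & Michaeli (2018; 2019, Theorem 2) showed that resampling from the posterior preserves the law of a source at twice the minimum mean squared error. Lemma 3 below is a quantum version of this fact, and our proof needs both of its conclusions. The lemma rests on the equation of Personick (1971) for the optimal quantum estimator. Similar guarantees hold for the pretty good measurement (Barnum & Knill, 2002; Mishra et al., 2025). To our knowledge, the idea of repeating such a measurement on updated posteriors, and then removing the prior by a minimax argument, is due to Jeronimo et al. (2026), who used it for dimension-free shadow tomography. Averaging successive posterior means is also a standard device (Yang & Barron, 1999). We prove the versions that we need.

## 5 Conclusion

The optimal factors for quantum hypothesis selection in squared Bures distance are $2$, $3$ and $2+\sqrt2$, according to what the learner may output. They are attained with a number of copies that is independent of the dimension and polylogarithmic in the number of hypotheses. We leave open whether the additive term can be reduced to $O(\log N/(\eta n))$, and for which families of hypotheses the measurements can be made efficient.

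## References

- Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R., and Zou, L.-Y. A good way to find good hypotheses. arXiv:2612.03066, 2026.
- Aaronson, S. Shadow tomography of quantum states. *STOC*, 2018.
- Bădescu, C. and O'Donnell, R. Improved quantum data analysis. *STOC*, 2021.
- Baraud, Y. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Relat. Fields*, 2011.
- Baraud, Y., Birgé, L., and Sart, M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- Barnum, H. and Knill, E. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.*, 2002.
- Bhatia, R., Jain, T., and Lim, Y. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.
- Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
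- Blau, Y. and Michaeli, T. The perception-distortion tradeoff. *CVPR*, 2018.
- Blau, Y. and Michaeli, T. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.
- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Chan, S.-O., Diakonikolas, I., Servedio, R., and Sun, X. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.
- Chung, K.-M. and Lin, H.-H. Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem. *TQC*, 2021.
- Fuchs, C. A. and Caves, C. M. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.
- Fuchs, C. A. and van de Graaf, J. Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Trans. Inf. Theory*, 1999.
- Jeronimo, F. G., Huang, Q., and Liu, L. Dimension-free polylogarithmic quantum shadow tomography from sequential pretty-good measurements. Preprint, 2026.
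- Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- Mishra, H. K., Lami, L., Mandayam, P., and Wilde, M. M. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
- Modak, E., Balakrishnan, S., and Suresh, A. T. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750, 2025.
- Personick, S. D. Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inf. Theory*, 1971.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Suresh, A. T. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021.
- Uhlmann, A. The "transition probability" in the state space of a ∗-algebra. *Rep. Math. Phys.*, 1976.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
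- Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

---

# Supplementary Material

Section A derives the upper bounds of Theorem 1 from Theorem 2. Section B proves Theorem 2, without using Section A. Section C proves the lower bounds. All random matrices are finitely supported.

We use the following form of the minimax theorem. It follows from Sion (1958) for finite families, and then from compactness in general.

**F4.** Consider a family of continuous concave functions on a compact convex set in finite dimension. If every finite convex combination of them is nonnegative at some point, then there is a point at which all of them are nonnegative.

## A Proof of Theorem 1

Write $\Delta(\tau,\sigma)=1-F(\tau,\sigma)$. If $\sigma$ is a state and $\rho$ is a random PSD matrix whose mean is a state, then $\mathbb E\,b^2(\rho,\sigma)=1-\mathbb EF(\rho,\sigma)$.

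### Replacing a random matrix by a fixed one

**Lemma 1.** *Let $\rho$ be a random PSD matrix whose mean is a state $\omega$, and let $\sigma$ be a state. There is a matrix $0\preceq\tau\preceq\omega$ such that $\mathbb E\,b^2(\rho,\nu)\le\Delta(\tau,\nu)$ for every state $\nu$, with equality for $\nu=\sigma$.*

*Proof.* By polar decomposition, choose a square matrix $A$, depending on $\rho$, with $AA^\dagger=\rho$ and $\operatorname{tr}(\sqrt\sigma A)=F(\rho,\sigma)$. Put $\bar A=\mathbb EA$ and $\tau=\bar A\bar A^\dagger$. Then $\omega-\tau=\mathbb E(A-\bar A)(A-\bar A)^\dagger\succeq0$. By F1 and convexity of the norm,
$$F(\tau,\nu)=\|\sqrt\nu\bar A\|_1\le\mathbb E\|\sqrt\nu A\|_1=\mathbb EF(\rho,\nu).$$
For $\nu=\sigma$ we also have $\|\sqrt\sigma\bar A\|_1\ge\operatorname{tr}(\sqrt\sigma\bar A)=\mathbb EF(\rho,\sigma)$. ∎

### The three constants

**Lemma 2.** *For every state $\omega$ there are a probability vector $\pi(\omega)$ and real numbers $z_1(\omega),\dots,z_N(\omega)$ such that, for all $i,j$ and all $0\preceq\tau\preceq\omega$,*
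$$\Delta(\tau,\omega)\le2\,\Delta(\tau,\sigma_i),\tag{4}$$
$$\sum_l\pi_l(\omega)\,\Delta(\tau,\sigma_l)\le3\,\Delta(\tau,\sigma_i),\tag{5}$$
$$\Delta(\tau,\sigma_j)\le(2+\sqrt2)\,\Delta(\tau,\sigma_i)+z_j(\omega)-z_i(\omega).\tag{6}$$

*Proof.* Every such $\tau$ equals $\sqrt\omega P\sqrt\omega$ for an effect $P$. By F1, for any state $\sigma$,
$$F(\tau,\sigma)=\|\sqrt\sigma\sqrt\omega\sqrt P\|_1 .$$
We repeatedly use the Cauchy–Schwarz bound $\|\sqrt\sigma B\|_1\le\|B\|_2$.

*Inequality (4).* We have
$$F(\tau,\omega)\ge\operatorname{tr}(\omega\sqrt P)\ge\operatorname{tr}(\omega P)\ge F(\tau,\sigma_i)^2\ge2F(\tau,\sigma_i)-1 .$$

*Inequality (5).* Take finitely many pairs $(i_l,\tau_l)$, with effects $P_l$ and weights $p_l\ge0$ summing to one. Let $\bar P=\sum_lp_lP_l$. For each $m$, the matrices $\sqrt{P_l}\sqrt{P_m}$ are contractions, so
$$\sum_lp_lF(\tau_l,\sigma)\ge\sum_lp_l\big\|\sqrt\sigma\sqrt\omega P_l\sqrt{P_m}\big\|_1\ge\big\|\sqrt\sigma\sqrt\omega\bar P\sqrt{P_m}\big\|_1 .$$
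The triangle inequality then gives
$$3F(\tau_m,\sigma)-\sum_lp_lF(\tau_l,\sigma)\le\big\|\sqrt\omega(3-\bar P)\sqrt{P_m}\big\|_2 .$$
Set $\sigma=\sigma_{i_m}$ and average over $m$ with weights $p_m$. By Jensen's inequality, the average of the right side is at most $(\operatorname{tr}[\omega\bar P(3-\bar P)^2])^{1/2}$. This is at most $2$, since $x(3-x)^2\le4$ on $[0,1]$. Therefore
$$\sum_lp_l\sum_mp_m\,\Delta(\tau_l,\sigma_{i_m})\le3\sum_lp_l\,\Delta(\tau_l,\sigma_{i_l}).$$
Thus every convex combination of the constraints (5) is satisfied by some $\pi$, namely the law of $i_m$ under $p$. By F4, a single $\pi$ satisfies all of them.

*Inequality (6).* Put $\kappa=1/(2+\sqrt2)=1-1/\sqrt2$. Let $0\preceq\tau,\tau'\preceq\omega$ have effects $P,P'$, and define
$$U=\sqrt{P'},\qquad\Gamma=(UPU)^{1/2},\qquad H=(2+\sqrt2\,\Gamma)^{-1},\qquad R=U-PUH.$$
Since $0\preceq\Gamma\preceq1$, we have $\|\sqrt PUH\|=\|\Gamma H\|\le\kappa$. With $Q=1-P$, we can factor $R$ as
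$$R=\begin{pmatrix}U&\sqrt Q\end{pmatrix}V,\qquad V=\begin{pmatrix}1-H\\ \sqrt Q\,UH\end{pmatrix}.$$
Now $UQU=P'-\Gamma^2\preceq1-\Gamma^2$, and hence
$$V^\dagger V\preceq(1-H)^2+H^2(1-\Gamma^2)=\tfrac12 .$$
The equality follows from the scalar identity $(1+\sqrt2x)^2+1-x^2=\frac12(2+\sqrt2x)^2$. Consequently $RR^\dagger\preceq\frac12(1+P'-P)$. Substituting $U=R+\sqrt P\,(\sqrt PUH)$ into the formula for $F(\tau',\sigma_j)$ yields
$$F(\tau',\sigma_j)\le\|\sqrt\omega R\|_2+\kappa F(\tau,\sigma_j)\le\sqrt{\frac{1+\operatorname{tr}\tau'-\operatorname{tr}\tau}{2}}+\kappa F(\tau,\sigma_j).$$
Using $\sqrt{1+x}\le1+x/2$ and $1/\sqrt2=1-\kappa$, we get
$$\kappa\,\Delta(\tau,\sigma_j)+\frac{\operatorname{tr}\tau}{2\sqrt2}\le\Delta(\tau',\sigma_j)+\frac{\operatorname{tr}\tau'}{2\sqrt2}.$$
Define $\kappa z_j(\omega)$ to be the minimum of the right side over $0\preceq\tau'\preceq\omega$. Then
$$\kappa\,\Delta(\tau,\sigma_j)+\frac{\operatorname{tr}\tau}{2\sqrt2}\le\kappa z_j(\omega),\qquad\kappa z_i(\omega)\le\Delta(\tau,\sigma_i)+\frac{\operatorname{tr}\tau}{2\sqrt2}.$$
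Adding these and dividing by $\kappa$ proves (6). ∎

Apply Lemma 1 with $\sigma=\sigma_i$. It shows that (4)–(6) remain true when $\Delta(\tau,\cdot)$ is replaced by $\mathbb E\,b^2(\rho,\cdot)$, for any random PSD matrix $\rho$ with mean $\omega$.

### Changing the mean

Now let $\rho$ be any random state, taking the value $\rho_x$ with probability $\mu_x>0$, and put $e=b(\mathbb E\rho,\omega)$. The block row $A=(\sqrt{\mu_x}\sqrt{\rho_x})_x$ satisfies $AA^\dagger=\mathbb E\rho$. By F1, there is a block row $B=(\sqrt{\mu_x}B_x)_x$ with $BB^\dagger=\omega$ and $\frac12\|A-B\|_2^2=e^2$. The matrices $\tilde\rho_x=B_xB_x^\dagger$ therefore satisfy
$$\mathbb E\tilde\rho=\omega,\qquad\mathbb E\,b^2(\rho,\tilde\rho)\le e^2 .$$
For every state $\nu$ and $\gamma\in(0,1)$, the triangle inequality and Young's inequality give
$$(1-\gamma)\,\mathbb E\,b^2(\rho,\nu)-\frac{e^2}\gamma\ \le\ \mathbb E\,b^2(\tilde\rho,\nu)\ \le\ (1+\gamma)\,\mathbb E\,b^2(\rho,\nu)+\frac{2e^2}\gamma.\tag{7}$$

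### The learners

Consider the functions
$$u(\rho,\omega)=\frac\gamma8\Big[(1-\gamma)\,\ell(\rho,\omega)-c\,(1+\gamma)\,b^2(\rho,\sigma_i)-z(\omega)\Big],\tag{8}$$
with the following choices.

| Type | $c$ | $\ell(\rho,\omega)$ | $z(\omega)$ |
|---|---|---|---|
| Improper | $2$ | $b^2(\rho,\omega)$ | $0$ |
| Lottery | $3$ | $\sum_l\pi_l(\omega)\,b^2(\rho,\sigma_l)$ | $0$ |
| Proper | $2+\sqrt2$ | $b^2(\rho,\sigma_j)$ | $z_j(\omega)-z_i(\omega)$ |

Apply (4)–(6) to $\tilde\rho$, and then use (7). The expectation of the bracket in (8) is at most $(1+2c)e^2/\gamma\le8e^2/\gamma$. Hence each function (8) is a witness, and there are at most $N^2$ of each type.

Run the measurement of Theorem 2 for these witnesses, and consider an index $i$ that attains $\mathrm{opt}$. With probability at least $1-\delta$,
$$\frac{1-\gamma}T\sum_t\ell(\rho,\omega_t)\le c\,(1+\gamma)\,\mathrm{opt}+\frac1T\sum_tz(\omega_t)+\frac{8\,\varepsilon_{N^2}^2}\gamma,$$
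simultaneously for all $j$ in the proper case. The outputs are as follows.

- The improper learner returns $\frac1T\sum_t\omega_t$.
- The lottery learner returns $\frac1T\sum_t\pi(\omega_t)$.
- The proper learner returns an index $j$ that minimizes $\sum_tz_j(\omega_t)$.

In each case $\sum_tz(\omega_t)\le0$, and the loss is at most $\frac1T\sum_t\ell(\rho,\omega_t)$. For the improper learner, this uses convexity of $b^2$. Taking $\gamma=\eta/10$ gives $c(1+\gamma)/(1-\gamma)\le c+\eta$, which proves (1). Optimality is proved in Section C. ∎

## B Proof of Theorem 2

We first bound witnesses by linear tests. We then construct the measurement for a known prior on $\rho$, and finally remove the prior.

### Linear tests

For a Hermitian matrix $A$ with $\|A\|\le1$, define
$$s(A;\rho,\omega)=\operatorname{tr}[A(\rho-\omega)]-\tfrac12\operatorname{tr}[A^2(\rho+\omega)].$$
This is concave in $A$ and affine in $\rho$. In a basis attaining equality in F2, take $A$ diagonal with entries $(p_z-q_z)/(p_z+q_z)$, where $0/0=0$. Then
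$$s(A;\rho,\omega)=\frac12\sum_z\frac{(p_z-q_z)^2}{p_z+q_z}\ge\frac12\sum_z(\sqrt{p_z}-\sqrt{q_z})^2=b^2(\rho,\omega).$$
Fix $m$ and $\omega$, and consider the functions $A\mapsto s(A;\rho,\omega)-u_m(\rho,\omega)$, indexed by the states $\rho$ for which $u_m(\rho,\omega)$ is finite. By (2) and the last display, every convex combination of them is nonnegative somewhere. By F4, there is a Hermitian contraction $A_m(\omega)$ such that
$$u_m(\rho,\omega)\le s(A_m(\omega);\rho,\omega)\qquad\text{for all }\rho.\tag{9}$$

### The resampling measurement

Until the last step, let $\rho=\rho_X$, where $X$ has a known law $\mu$ on a finite set.

**Lemma 3.** *For every $k\ge1$, there is a measurement on $k$ copies whose outcome $\tilde X$ has law $\mu$ and satisfies*
$$\mathbb E\,(g(X)-g(\tilde X))^2\le2\,\mathbb E\,(g(X)-\hat g)^2$$
*for every real function $g$ and every estimator $\hat g$ obtained from any measurement on $k$ copies.*

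*Proof.* Let $\Sigma=\sum_x\mu_x\rho_x^{\otimes k}$. We may restrict all operators to the support of $\Sigma$, and complete the measurement arbitrarily on its orthogonal complement. Define
$$E_y=2\mu_y\int_0^\infty e^{-v\Sigma}\rho_y^{\otimes k}e^{-v\Sigma}\,dv .$$
These matrices are PSD, sum to the identity, and satisfy $\Sigma E_y+E_y\Sigma=2\mu_y\rho_y^{\otimes k}$. The joint probability $\mu_x\operatorname{tr}(\rho_x^{\otimes k}E_y)$ is symmetric in $x$ and $y$, so $\tilde X$ has law $\mu$.

Put $H=\sum_yg(y)E_y$. Then $\sum_x\mu_xg(x)\rho_x^{\otimes k}=\frac12(\Sigma H+H\Sigma)$, and so $\mathbb E\,g(X)g(\tilde X)=\operatorname{tr}(\Sigma H^2)$. Let $\hat g$ come from a measurement $(M_o)$, and put $G=\sum_o\hat g(o)M_o$. We have
$$\begin{aligned}
\mathbb E\,(g(X)-\hat g)^2&\overset{(a)}\ge\mathbb Eg(X)^2-\operatorname{tr}[(\Sigma H+H\Sigma)G]+\operatorname{tr}(\Sigma G^2)\\
&=\mathbb Eg(X)^2-\operatorname{tr}(\Sigma H^2)+\operatorname{tr}[\Sigma(G-H)^2]\\
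&\overset{(b)}\ge\tfrac12\,\mathbb E\,(g(X)-g(\tilde X))^2 .
\end{aligned}$$
Here (a) uses $\sum_o\hat g(o)^2M_o-G^2=\sum_o(\hat g(o)-G)M_o(\hat g(o)-G)\succeq0$. Step (b) drops the last term and uses the equality of the laws of $X$ and $\tilde X$. ∎

### Repeated resampling

A *batch of size $k$* consists of $r$ rounds, where the integer $r\ge1$ is chosen later. Each round applies Lemma 3 to $k$ fresh copies, with the current posterior in place of $\mu$.

Fix an absolute constant $a\in(0,\frac12]$ such that $\mathbb E(e^{a\xi}-1)^2\le1/72$ for every $\xi\ge0$ with tails $\Pr(\xi\ge v)\le2e^{-v^2}$. Such a constant exists by dominated convergence. Let $\Psi(v)=\cosh(a\sqrt v/2)$ on $[0,r^2]$, and continue $\Psi$ along its tangent line for $v>r^2$. Then $\Psi$ is increasing and convex, and
$$\tfrac12e^{a\min(\sqrt v,\,r)/2}\le\Psi(v)\le(1+v)\,e^{a\min(\sqrt v,\,r)/2}.\tag{10}$$

**Lemma 4.** *Fix an effect $P$, and let $y(x)=\sqrt{k\operatorname{tr}(P\rho_x)}$. Run a batch of size $k$, and let $X'$ be a fresh draw from the resulting posterior. Then*
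$$\mathbb E\,\Psi\big((y(X)-y(X'))^2\big)\le42\,k^{3/2}.$$

*Proof.* Suppose that we measured $\{P,1-P\}$ on each of $k$ copies of $\rho_x$. The number $Z$ of outcomes $P$ would be binomial with mean $y(x)^2$. Chernoff's bound and the inequality $z\log(z/m)-z+m\ge(\sqrt z-\sqrt m)^2$ give
$$\Pr\big(|\sqrt Z-y(x)|\ge v\big)\le2e^{-v^2}.$$

Fix an integer $q$ and $w\in[0,r]$. Let $\varphi(y)$ be $y-q$ clipped to $[-w,w]$, and put $g(x)=e^{a\varphi(y(x))}$. Since $\varphi$ is $1$-Lipschitz, the estimator $e^{\pm a\varphi(\sqrt Z)}$ of $g(x)^{\pm1}$ has mean squared error at most $g(x)^{\pm2}/72$. By Lemma 3, under any prior,
$$\mathbb E\big(g(X)^{\pm1}-g(\tilde X)^{\pm1}\big)^2\le\tfrac1{36}\,\mathbb E\,g(X)^{\pm2}.\tag{11}$$

Consider one round. Let $\Phi=(\mathbb Eg(X)^2\;\mathbb Eg(X)^{-2})^{1/2}$ under the posterior before the round, and let $\Phi'$ be the same quantity after it. Define $\alpha_\pm\ge0$ by $\alpha_\pm^2=\mathbb E[(g(X)^{\pm1}-g(\tilde X)^{\pm1})^2\mid\tilde X]$. Then
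$$\mathbb E\Phi'\overset{(a)}\le\mathbb E\big[(g(\tilde X)+\alpha_+)(g(\tilde X)^{-1}+\alpha_-)\big]\overset{(b)}\le1+\Big(\frac16+\frac16+\frac1{36}\Big)\Phi\le1+\frac\Phi e .$$
Here (a) is Minkowski's inequality. Step (b) uses Cauchy–Schwarz, (11), and the fact that $\tilde X$ has the same law as $X$.

Initially $\Phi\le e^{2aw}\le e^r$. After $r$ rounds, its expectation is therefore at most $1+(1-1/e)^{-1}<3$. Given the outcomes of the batch, $X$ and $X'$ are independent and identically distributed, so $\mathbb E[g(X)/g(X')]\le3$. By Markov's inequality,
$$\Pr\big(y(X)\ge q+w,\ y(X')\le q-w\big)\le3e^{-2aw}.$$

Let $\xi=|y(X)-y(X')|$, which is at most $\sqrt k$. If $\xi\ge2w+1$, the event above, or the one with $X$ and $X'$ exchanged, occurs for one of the at most $2\sqrt k$ integers $q\in[0,\sqrt k]$. Hence $\Pr(\xi\ge2w+1)\le12\sqrt k\,e^{-2aw}$, which implies
$$\Pr(\xi\ge v)\le20\sqrt k\,e^{-av}\qquad(0\le v\le r).$$
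Integrating gives $\mathbb Ee^{a\min(\xi,r)/2}\le1+20\sqrt k$. By (10), $\mathbb E\Psi(\xi^2)\le(1+k)(1+20\sqrt k)\le42k^{3/2}$. ∎

The batch does not depend on $P$. We may therefore apply Lemma 4 conditionally on the past, to any effect that is determined before the batch begins.

### A martingale inequality

Let $T=2^J\ge2$, $K=42\,T^{3/2}$ and $h=(38/a)\log T$, and assume that $r\ge h$.

**Lemma 5.** *Let $\mathcal E_1\subseteq\mathcal F_1\subseteq\mathcal E_2\subseteq\dots\subseteq\mathcal F_B\subseteq\mathcal E_{B+1}$ be $\sigma$-fields, with $B\le T$. Let $W_l\in[0,T/B]$ be $\mathcal E_{l+1}$-measurable, and put*
$$w_l=\mathbb E[W_l\mid\mathcal F_l],\qquad\zeta_l=|\sqrt{W_l}-\sqrt{w_l}|.$$
*Suppose that $\mathbb E[\Psi(\zeta_l^2)\mid\mathcal E_l]\le K$ for all $l$. Then, with probability at least $1-(2J+8)e^{-ar/4}$,*
$$\Big|\sqrt{\textstyle\sum_lW_l}-\sqrt{\textstyle\sum_lw_l}\Big|\le2r+9h\sqrt r .$$

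*Proof.* Define $\tilde W_l$ by clipping $\sqrt{W_l}$ to $[\sqrt{w_l}-h,\sqrt{w_l}+h]$ and squaring. Let $\tilde w_l=\mathbb E[\tilde W_l\mid\mathcal F_l]$. Both lie in $[0,T/B]$.

*The effect of clipping.* Put $V_l=(\zeta_l-h)_+$ and $V_l'=\mathbb E[V_l^2\mid\mathcal F_l]^{1/2}$. Then
$$\big|\tilde W_l^{1/2}-W_l^{1/2}\big|=V_l,\qquad\big|\tilde w_l^{1/2}-w_l^{1/2}\big|\le V_l',$$
the latter by Minkowski's inequality. By (10), $\Pr(\zeta_l>h\mid\mathcal E_l)\le2KT^{-19}$. Also $\zeta_l^2\le T$.

Let $U_l$ stand for either $\min(V_l,r)$ or $\min(V_l',r)$. The preceding bounds, Jensen's inequality for $\Psi$, and (10) give
$$\mathbb E[U_l^2\mid\mathcal E_l]\le2KT^{-18},\qquad\mathbb E[e^{aU_l/2}\mid\mathcal E_l]\le2K.$$
Using $e^x\le1+xe^x$ and Cauchy–Schwarz, we obtain
$$\mathbb E[e^{aU_l/4}\mid\mathcal E_l]\le1+2KT^{-9}\le1+1/T .$$
Hence $\Pr(\sum_lU_l\ge r)\le e^{1-ar/4}$. Outside an event of probability $2e^{1-ar/4}$, both $\sum_lV_l$ and $\sum_lV_l'$ are thus less than $r$. By the Euclidean triangle inequality, clipping then changes each of $\sqrt{\sum_lW_l}$ and $\sqrt{\sum_lw_l}$ by at most $r$.

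*The clipped sum.* Given $\mathcal F_l$, the variable $\tilde W_l^{1/2}$ lies in an interval of length at most $2h$ that contains $\tilde w_l^{1/2}$. We claim that
$$\mathbb E\big[e^{\theta(\tilde W_l-\tilde w_l)}\mid\mathcal F_l\big]\le e^{9\theta^2h^2\tilde w_l}\qquad\text{for }|\theta|\le\frac1{9h^2}.$$
If $\tilde w_l\ge h^2$, the range of $\tilde W_l$ has length at most $8h\sqrt{\tilde w_l}$, and the claim follows from Hoeffding's lemma. Otherwise $0\le\tilde W_l\le9h^2$, and it follows from $e^x\le1+x+x^2$ for $|x|\le1$.

Write $\tilde W=\sum_l\tilde W_l$, $\tilde w=\sum_l\tilde w_l\le T$ and $\Lambda=9h^2r\ge1$. Apply Markov's inequality to the exponential supermartingale with $\theta=\pm\lambda/(9h^2)$. Outside an event of probability $2(J+1)e^{-r}$,
$$|\tilde W-\tilde w|\le\lambda\tilde w+\Lambda/\lambda\qquad\text{for all }\lambda\in\{1,\tfrac12,\dots,2^{-J}\}.$$
If $\tilde w\le\Lambda$, taking $\lambda=1$ gives $\tilde W\le3\Lambda$. Otherwise, choose $\lambda$ between $\sqrt{\Lambda/\tilde w}$ and twice this value, which gives $|\tilde W-\tilde w|\le3\sqrt{\Lambda\tilde w}$. In both cases $|\tilde W^{1/2}-\tilde w^{1/2}|\le3\sqrt\Lambda=9h\sqrt r$. Adding the errors and the failure probabilities completes the proof. ∎

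### The schedule

Set $r=\lceil(38/a)\log(Mn/\delta)\rceil$. If $n<4r$, then $\varepsilon_M^2\ge1$ for a suitable $C$, and (3) is trivial because every witness is at most $1$. Otherwise, let $T=2^J\ge2$ be the largest power of two with $rT(J+1)\le n$. Note that $r\ge h$.

For $t=1,\dots,T$, run a batch whose size is the largest power of two dividing $t$. This uses $rT(J/2+1)\le n$ copies. Let $\mathcal H_t$ be generated by the outcomes of the first $t$ batches, and define
$$\bar\rho_t=\mathbb E[\rho\mid\mathcal H_t],\qquad\omega_t=\bar\rho_{t-1}.$$

Let $P_1,\dots,P_T$ be effects, with $P_t$ measurable with respect to $\mathcal H_{t-1}$. We claim that, with probability at least $1-(J+2)(2J+8)e^{-ar/4}$,
$$\Big|\sqrt{\textstyle\sum_t\operatorname{tr}(P_t\rho)}-\sqrt{\textstyle\sum_t\operatorname{tr}(P_t\omega_t)}\Big|\le\Lambda_0:=(J+2)(2r+9h\sqrt r).\tag{12}$$
To prove this, interpolate between the two sums. Let $t_j=2^j\lceil t/2^j\rceil$, and put
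$$S_{-1}=\sum_t\operatorname{tr}(P_t\omega_t),\qquad S_j=\sum_t\operatorname{tr}(P_t\bar\rho_{t_j})\quad(0\le j\le J),\qquad S_{J+1}=\sum_t\operatorname{tr}(P_t\rho).$$
It suffices to show that Lemma 5 bounds each of the $J+2$ differences $|\sqrt{S_{j+1}}-\sqrt{S_j}|$.

*The case $j=-1$.* Take $W_t=\operatorname{tr}(P_t\bar\rho_t)$ and $\mathcal E_t=\mathcal F_t=\mathcal H_{t-1}$. Then $w_t=\operatorname{tr}(P_t\omega_t)$ and $\zeta_t\le1$, so the hypothesis of the lemma holds.

*The case $0\le j<J$.* Let $k=2^j$. The terms of $S_j$ and $S_{j+1}$ agree unless $t_j$ is an odd multiple of $k$. Removing the common terms can only increase the difference of the square roots. For $l=1,\dots,T/(2k)$, put
$$v=(2l-1)k,\qquad P=\frac1k\sum_{t=v-k+1}^vP_t,\qquad\mathcal E_l=\mathcal H_{v-1},\qquad\mathcal F_l=\mathcal H_v,\qquad\mathcal G_l=\mathcal H_{v+k}.$$
Then $\mathcal G_l\subseteq\mathcal E_{l+1}$, where the last field $\mathcal E_{B+1}$ is taken to be $\mathcal H_T$. The terms with $t_j=v$ contribute
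$$w_l=\mathbb E[y(X)^2\mid\mathcal F_l]\ \text{ to }S_j,\qquad W_l=\mathbb E[y(X)^2\mid\mathcal G_l]\ \text{ to }S_{j+1},$$
where $y(x)=\sqrt{k\operatorname{tr}(P\rho_x)}$. In particular $W_l\in[0,k]$.

Draw $X'$ from the posterior given $\mathcal F_l$, conditionally independently of everything else. By Minkowski's inequality,
$$\zeta_l^2\le\mathbb E[(y(X)-y(X'))^2\mid\mathcal G_l].$$
The effect $P$ is $\mathcal E_l$-measurable, and batch $v$ has size $k$. Jensen's inequality and Lemma 4 therefore give $\mathbb E[\Psi(\zeta_l^2)\mid\mathcal E_l]\le42k^{3/2}\le K$, as required.

*The case $j=J$.* The same argument applies to the single block $v=k=T$, with $\mathcal G_1=\mathcal E_2$ generated by $\mathcal H_T$ and $X$. This proves (12).

### From effects to linear tests

Fix $m$, and write $A_t=A_m(\omega_t)$. For $0\le i<J$, use functional calculus to define the effects
$$P_t^{i,\pm}=2^i\,|A_t|\;\mathbf 1\{2^{-i-1}<\pm A_t\le2^{-i}\}.$$
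They are $\mathcal H_{t-1}$-measurable and satisfy
$$\Big\|A_t-\sum_i2^{-i}(P_t^{i,+}-P_t^{i,-})\Big\|\le\frac1T,\qquad\sum_{i,\pm}4^{-i}P_t^{i,\pm}\preceq2A_t^2.\tag{13}$$
Over all $m$, there are $2JM$ such sequences. By our choice of $r$, (12) holds for all of them except with probability
$$2JM(J+2)(2J+8)\,e^{-ar/4}\le\delta/4.$$

On this event, let $x=\sum_t\operatorname{tr}(P_t^{i,\pm}\rho)$ and $x'=\sum_t\operatorname{tr}(P_t^{i,\pm}\omega_t)$ for one of the sequences. Then
$$2^{-i}|x-x'|\le2^{-i}\Lambda_0\sqrt{2(x+x')}\le\tfrac14\,4^{-i}(x+x')+2\Lambda_0^2 .$$
Summing over $i$ and both signs, and using (13), we find that for every $m$,
$$\frac1T\sum_ts(A_m(\omega_t);\rho,\omega_t)\le\frac{4J\Lambda_0^2+2}{T}.\tag{14}$$
By maximality of $T$, we have $1/T\le2r(J+2)/n$. Moreover $J$ and $h$ are $O(\log n)$, and $r=O(\log(M/\delta)\log n)$. The right side of (14) is therefore
$$O\Big(\frac{(r^3+r^2\log^2n)\log^4n}{n}\Big)=O\Big(\frac{\log^3(M/\delta)\,\log^8n}{n}\Big).$$

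### Removing the prior

Choose a finite set of states $\{\rho_x\}$ such that every state is within $\delta/n$ of one of them in trace norm. To each measurement on $n$ copies that outputs $T$ states, associate the vector of probabilities, indexed by $x$, that (14) fails for some $m$ when $\rho=\rho_x$. These vectors form a convex set, because measurements can be mixed.

We have shown that, for every prior $\mu$, this set contains a vector whose $\mu$-average is at most $\delta/4$. It must then contain a vector with all coordinates below $\delta/2$. Otherwise, a hyperplane separating it from the open convex set of such vectors would give a prior under which every average is at least $\delta/2$.

Use the corresponding measurement. For an arbitrary $\rho$, pick $x$ with $\|\rho-\rho_x\|_1\le\delta/n$. The laws of the outcome under $\rho$ and $\rho_x$ differ by at most $\delta/2$ in total variation. Replacing $\rho_x$ by $\rho$ changes each value of $s$ by at most $\frac32\delta/n\le1/n$. Thus, with probability at least $1-\delta$, (14) holds for $\rho$ and all $m$ with an extra term $1/n$. Together with (9), this proves Theorem 2. ∎

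## C Derivation of the lower bounds for diagonal states

Fix $N$ and $n$, and index the basis by $[N]\times[m^2]$. The terms $o(1)$ below tend to zero as $m\to\infty$, uniformly over learners. Let $\sigma_i$ be uniform on the rows other than $i$.

Draw $I$ uniformly from $[N]$, and $Z_1,\dots,Z_m$ independently and uniformly from $[m^2]$. The diagonal state $\rho$ gives mass $1/(Nm^2)$ to each point outside row $I$. It gives mass $1/(Nm)$ to each point $(I,Z_l)$, counted with multiplicity. Direct calculation yields
$$\mathrm{opt}\le b^2(\rho,\sigma_I)=\alpha_N:=1-\sqrt{1-1/N},$$
and, for $j\ne I$,
$$b^2(\rho,\sigma_j)\ge\beta_N-m^{-1/2},\qquad\beta_N:=1-\frac{N-2}{\sqrt{N(N-1)}} .$$

A measurement on $n$ copies of a diagonal state is a randomized function of $n$ samples from its diagonal. Each sample in row $I$ can be generated by picking an index $l\in[m]$ uniformly. Replacing every repeated use of an index by a fresh uniform column makes the samples uniform and independent of $I$. This changes the data with probability at most $n^2/m$. Hence, up to $o(1)$ in total variation, the learner's output is independent of $I$.

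**Proper learners.** Take $N=2$. With probability $\frac12-o(1)$ the output differs from $I$. The loss is then at least $1-o(1)=(2+\sqrt2)\alpha_2-o(1)$. No factor below $2+\sqrt2$ is therefore achievable.

**Lotteries.** The expected weight on $I$ is $1/N+o(1)$. So the expected loss is at least $(1-1/N)\beta_N-o(1)$, and $(1-1/N)\beta_N/\alpha_N\to3$ as $N\to\infty$.

**Improper learners.** Let $q$ be the diagonal of the output, and let $q_z$ be its mass on row $z$. By F2, the fidelity is at most the classical affinity between $q$ and the diagonal of $\rho$. The rows other than $I$ contribute at most $\sum_{z\ne I}\sqrt{q_z/N}$, whose expectation is at most $1-1/N+o(1)$.

In row $I$, the sampled indices carry mass at most $n/m$, and contribute at most $\sqrt{n/m}$ by Cauchy–Schwarz. The locations of the unsampled indices are uniform and independent of $q$. Their expected $q$-mass is at most $1/m$, so they contribute at most $m^{-1/2}$ in expectation. The expected loss is thus at least $1/N-o(1)$, and $1/(N\alpha_N)\to2$ as $N\to\infty$.

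Finally, losses are at most $1$, so a learner meeting Definition 1 has expected loss at most $c\,\alpha_N+2g$ in this example. Suppose that $c<3$ for lotteries, or $c<2$ for improper learners. Choosing $N$ large, then $g$ small, and then $m$ large for the resulting $n$ gives a contradiction. ∎
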